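# A sharp statistical query threshold for the sparse accelerated failure time model with finite follow-up and Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaplan–Meier weighted least squares fits the accelerated failure time (AFT) model when the errors have conditional mean zero, provided that follow-up covers all failure times. We study what happens when follow-up is finite. The covariates are standard Gaussian in $\mathbb R^p$, and the coefficient vector is $s$-sparse with a fixed norm $b$. The error law may depend on the covariates and has conditional variance at most $\sigma^2$. The censoring variable is independent, square integrable and bounded above. For any fixed accuracy, an exhaustive search estimates the coefficients from $O(s\log p)$ observations. A polynomial time algorithm does so from $O(s^k\log p)$ observations, where the integer $k$ is determined by the intercept, $b$, $\sigma$ and the end of follow-up. If $s\le p^{1/2-\gamma}$ for a fixed $\gamma>0$, a sample size of order $s^k$ is necessary and sufficient for statistical query algorithms with polynomially many queries. Below this order they cannot find one active variable in the worst case, and a similar bound holds for low degree tests. For $s\ge\sqrt p$ and $k\ge2$, the upper and lower bounds are both $p^{k/2+o(1)}$. The exponent $k$ is unbounded, and we find its asymptotic value. For example, if follow-up ends at the mean log failure time, then $k\sim\sigma^2/(16b^2)$ as $b/\sigma\to0$.

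**Keywords:** variable selection; AFT model; insufficient follow-up; statistical query; computational lower bound

**Mathematics Subject Classification:** 62N01, 62N02, 62J05, 68Q17

## 1. Introduction

A survival study often records many more covariates than can matter, and the relevant ones have to be found from censored outcomes. Searching through all subsets is too slow, so penalized methods are used in its place. Their appeal rests on the expectation that a fast method needs about as many observations as the full search.

There are two main ways of fitting the AFT model. Rank methods [1] require errors that are independent of the covariates. Inverse probability weighting [2] and Stute's Kaplan–Meier weighted least squares [3, 4] allow the error law to depend on the covariates. The latter has been combined with the Lasso [5] and with the bridge penalty [6]. Xu and Wang [7] combined it with the seamless-$L_0$ (SELO) penalty of Dicker et al. [8], a continuous substitute for subset search. They considered $p/n\to0$ and left $p\gg n$ open.

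Weighting recovers the regression coefficients when the censoring variable can exceed every failure time. A study that ends while some subjects are still alive does not meet this condition. Neither do the simulations in [7], where log failure times are Gaussian and censoring is uniform on a bounded interval. With unbounded covariates the coefficients can still be identified, because subjects at very high risk are almost never censored. This is identification at infinity [9, 10]. In high dimension, however, we do not know in advance who these subjects are.

This article determines the cost of finding them. We take standard Gaussian covariates, errors with conditional mean zero and bounded conditional variance, and independent censoring that is square integrable and bounded above. The intercept, the signal norm and the required accuracy are fixed. The results are expressed through an integer $k$, which we call the follow-up exponent.

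| Sample size | $s\le p^{1/2-\gamma}$ | $s\ge\sqrt p$ and $k\ge2$ |
|---|---|---|
| Sufficient for exhaustive search | $s\log p$ | $s\log p$ |
| Sufficient in polynomial time | $s^k\log p$ | $p^{k/2}(\log p)^{k+2}$ |
| Necessary for polynomially many statistical queries | $s^k$ | $p^{k/2-o(1)}$ |

Without censoring the exponent would be one. With finite follow-up it tends to infinity as the signal weakens or as failures become rare, and we compute its leading term. The resulting gap persists for sub-Gaussian errors with constant conditional variance. It is present both for $p\gg n$ and, when $k\ge3$, for $p/n\to0$. We know of no earlier computational lower bound for this model.

The closest results come from learning theory. Our lower bounds use the statistical query model of Feldman et al. [11], the moment matching method of Diakonikolas et al. [12] and the low degree method [13]. For a Gaussian single index model with a given link distribution, Damian et al. [14] showed that a *generative exponent* governs the computational sample size, and Chen et al. [15] treated the sparse case. Our $k$ is the largest generative exponent that the AFT restrictions permit, and Theorem 3.3 adapts these lower bounds.

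Two further steps are needed. First, the AFT model is not a single index model, since its errors may depend on all the covariates. We show that the single index exponent is nevertheless attained over the whole model. Second, we solve the extremal problem that defines $k$, to first order. Related gaps are known for halfspaces with Massart noise [16], robust multi-index learning [17] and mean estimation from data missing not at random [18]. In those results the upper and lower exponents agree only up to constant or logarithmic factors. Our algorithm borrows from [16, 17] the idea of reading candidate directions from moment tensors, and for large $s$ it uses a split sample form of the statistic of Damian et al. [19].

Section 2 describes the model and the algorithm. Section 3 defines the follow-up exponent and states the results. Section 4 gives examples, and Section 5 concludes.

## 2. Subgroup estimation in the AFT model

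The log failure time $T$ and the covariate vector $X\in\mathbb R^p$ satisfy

$$T=\alpha+X^T\beta+\varepsilon. \tag{2.1}$$

We observe $n$ independent copies of $(X,Y,\delta)$, where $C$ is the log censoring time, $Y=\min(T,C)$ and $\delta=I\{T<C\}$. Ties count as censored, which is immaterial if $C$ is continuous. Let $\tau$ be the upper endpoint of the support of $C$.

The Kaplan–Meier weighted loss estimates the squared error on the event $\{T<\tau\}$ [3]. The errors need not have mean zero on that event, so its minimizer is generally biased. We therefore look for a subgroup in which censoring is rare and fit the regression there.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a unit vector $w$ and a constant $L$, put

$$f_w(x)=\frac{I\{|w^Tx+L|\le\sqrt3\}}{2\sqrt3\,\phi(w^Tx)},\qquad q(w)=E\{f_w(X)(1-\delta)\}. \tag{2.2}$$

The weight $f_w$ selects subjects with $w^TX$ near $-L$, and $q(w)$ is their weighted censoring rate.

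Let $h_j$ be the orthonormal Hermite polynomials for $N(0,1)$. Let $H_j(x)$ be the symmetric tensor of order $j$ with $\langle H_j(x),v^{\otimes j}\rangle=h_j(v^Tx)$ for all unit vectors $v$. We identify such a tensor with a $p\times p^{j-1}$ matrix, and define

$$A_{j,y}=E\big[\delta I\{Y<y\}H_j(X)\big]. \tag{2.3}$$

The algorithm uses a sparsity bound $s$, an integer $k$, a finite set $\mathcal Y\subset\mathbb R$ and constants $\theta,L,M$. Each of Steps 1–3 uses its own third of the sample. Except in rule (c), expectations are estimated entrywise by the median of means.

> **Algorithm for the AFT model with finite follow-up**
>
> **Step 1.** Form a set $\mathcal W$ of unit vectors by one of three rules.
>
> (a) Take a $1/2$-net of the $s$-sparse unit vectors with at most $(5p)^s$ elements.
>
> (b) For each $1\le j\le k$ and $y\in\mathcal Y$, estimate $A_{j,y}$ and soft-threshold the entries at $\theta s^{-k/2}$ to obtain $\tilde A$. Put an orthonormal eigenbasis of $\tilde A\tilde A^T$ into $\mathcal W$, with both signs.
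>
> (c) As in (b), but replace $\tilde A\tilde A^T$ by the symmetric part of $\hat A_1\hat A_2^T$. Here $\hat A_1,\hat A_2$ are the sample mean estimates of $A_{j,y}$ from two halves of the data.
>
> **Step 2.** Let $\hat w\in\mathcal W$ minimize the estimate of $q(w)$.
>
> **Step 3.** Let $\tilde\beta$ estimate $E\{f_w(X)(X+Lw)Y_M\}$ at $w=\hat w$, where $Y_M$ is $Y$ clipped to $[-M,M]$.
>
> **Step 4.** Return a minimizer $\hat\beta$ of $\|\tilde\beta-u\|$ over $\|u\|_0\le s$.

Rule (a) is the exhaustive search. For fixed $k$, rules (b) and (c) take polynomial time.

## 3. Theoretical properties

Throughout, $p\ge2$, $1\le s\le p$ and $\sigma>0$. We impose the following conditions.

(A1) $X\sim N(0,I_p)$.

(A2) $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le\sigma^2$.

(A3) $C$ is independent of $(X,\varepsilon)$, $EC^2<\infty$ and $\tau<\infty$.

(A4) $\|\beta\|_0\le s$ and $\|\beta\|=b>0$.

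Condition (A1) is the design simulated in [7]. Condition (A2) lets the error law depend on all of $X$. Condition (A3) covers uniform censoring and censoring at a fixed time.

Call a pair of real random variables $(Z,T)$ *admissible* for $(\alpha,b)$ if

$$Z\sim N(0,1),\qquad E(T\mid Z)=\alpha+bZ,\qquad \operatorname{Var}(T\mid Z)\le\sigma^2 .$$

Under (A1)–(A4), the pair $(X^T\beta/b,\,T)$ is admissible. Say that a pair is *masked to order $m$* if

$$E\{h_j(Z)\mid \min(T,\tau)\}=0,\qquad j=1,\dots,m. \tag{3.1}$$

Since $Eh_j(Z)=0$, this holds if and only if $E[h_j(Z)I\{T\in B\}]=0$ for $1\le j\le m$ and all Borel sets $B\subset(-\infty,\tau)$. The **follow-up exponent** is

$$k(\alpha,b)=1+\sup\{m\ge0:\ \text{some admissible pair is masked to order } m\}.$$

It also depends on $\sigma$ and $\tau$, and it is finite by Theorem 3.4.

In the first two theorems, $\Theta$ is a compact subset of $\mathbb R\times(0,\infty)$ and $\eta\in(0,1)$. The constant $K$ and the tuning constants $\mathcal Y,\theta,L,M$ depend on $\Theta,\eta,\sigma,k$ and the law of $C$, but not on $n,p,s$. The algorithm is said to *succeed* if

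$$P(\|\hat\beta-\beta\|\le\eta)\ge1-\eta$$

for every model satisfying (A1)–(A4) with $(\alpha,b)\in\Theta$.

**Theorem 3.1.** *The algorithm with rule (a) succeeds whenever $n\ge Ks\log p$.*

A statistical query algorithm sees the distribution through the oracle $\mathrm{VSTAT}(n)$ [11]. It adaptively submits functions $f(X,Y,\delta)$ with values in $[0,1]$. If $\mu=Ef$, the oracle may return any number within

$$\max\big\{1/n,\ \sqrt{\mu(1-\mu)/n}\big\}$$

of $\mu$. This is the precision of an average of $n$ observations.

**Theorem 3.2.** *Suppose that $k(\alpha,b)\le k$ on $\Theta$.*

*(i) The algorithm with rule (b) succeeds whenever $n\ge Ks^k\log p$. It also succeeds when the sample is replaced by $O(p^k\log p)$ queries to $\mathrm{VSTAT}(Ks^k)$.*

*(ii) If $k\ge2$, the algorithm with rule (c) succeeds whenever $n\ge Kp^{k/2}(\log p)^{k+2}$.*

These bounds give approximate variable selection. Suppose that every nonzero coefficient is at least $c_0/\sqrt s$ in absolute value. On the event $\|\hat\beta-\beta\|\le\eta$, the set $\{l:|\hat\beta_l|\ge c_0/(2\sqrt s)\}$ differs from the true support in at most $4\eta^2s/c_0^2$ places.

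For the lower bound, fix an admissible pair and a unit vector $v$. Let $P_v$ be the model in which $(v^TX,T)$ has the law of that pair and the component of $X$ orthogonal to $v$ is independent standard Gaussian. Then $\beta=bv$. Let $P_0$ be the law under which $X$ and $(Y,\delta)$ have the same marginals but are independent.

Define a prior on $v$ as follows. Choose $s$ coordinates uniformly at random, give them independent $U[1,2]$ values, and normalize. Every active coefficient is then at least $b/(2\sqrt s)$.

**Theorem 3.3.** *Assume (A3), and let the pair be masked to order $k-1$, which is possible for $k=k(\alpha,b)$. Let $t\ge1$ be an integer, and suppose that $s^2\le p$ and $1\le n\le\{s/(32t)\}^k$.*

*(i) For every randomized algorithm making $Q$ queries there is a valid $\mathrm{VSTAT}(n)$ oracle such that, with $v$ drawn from the prior, its output $\hat\beta$ satisfies*

$$P\big(\hat\beta^Tv>\eta\|\hat\beta\|\big)\le K_0Q\sqrt{ns}\,(s^2/p)^{t/2}+\frac{s}{\eta^2p}\qquad\text{for all }\eta>0 .$$

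*Here $K_0$ is an absolute constant. If the output is a set of at most $s$ variables, the probability that it contains an active variable obeys the same bound with $s^2/p$ as the last term.*

*(ii) Let $F\in L^2(P_0^n)$ be a polynomial of total degree at most $t$ in $X_1,\dots,X_n$, whose coefficients are arbitrary functions of the observed outcomes. If $E_1$ denotes expectation under the prior mixture of $P_v^n$, then*

$$(E_1F-E_0F)^2\le(s^2/p)\operatorname{Var}_0(F).$$

Suppose that $s\le p^{1/2-\gamma}$ and $n=o(s^k)$. We may then let $t\to\infty$, and the bounds in (i) tend to zero for every polynomial $Q$. Together with Theorem 3.2(i), this places the statistical query threshold at exactly the order $s^{k(\alpha,b)}$, for each fixed accuracy $\eta<\min(b,1)$. For $s\ge\sqrt p$, the model contains all vectors of sparsity $p^{1/2-\gamma}$, which gives the lower bound $p^{k/2-o(1)}$.

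For $k\ge2$, the law $P_0$ comes from an AFT model with $\beta=0$ that satisfies (A2). To see this, put $T'=\min(T,\tau)$. Both $T'$ and $T-T'$ increase with $T$, and $T'$ is uncorrelated with $Z$. Hence

$$\operatorname{Var}T'\le\operatorname{Cov}(T',T)=\operatorname{Cov}(T',\varepsilon)\le\sigma\sqrt{\operatorname{Var}T'} .$$

Thus $T'$, taken independent of $X$, is a permitted log failure time, and Theorem 3.3(ii) concerns detecting any effect at all.

It remains to compute the exponent. Put $a=(\tau-\alpha)/b$, and let $R$ be the positive root of

$$8R(R+a)=\sigma^2/b^2. \tag{3.2}$$

**Theorem 3.4.** *(i) We always have $k(\alpha,b)\le2(R+1/2)^2+2$. If $\sigma<\sqrt{8\pi}\,b\,\Phi(a)$, then $k(\alpha,b)=1$.*

*(ii) Along any sequence of parameters with $R\to\infty$ and $|\log(\sigma/b)|=o(R^2)$,*

$$k(\alpha,b)=\{1+o(1)\}\,R^2/2 .$$

*Masking to order $\{1-o(1)\}R^2/2$ is attained by pairs with $\operatorname{Var}(T\mid Z)=\sigma^2$ exactly, each having conditional errors that are sub-Gaussian uniformly in $Z$.*

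All proofs are given in the Supplementary.

## 4. Examples

### 4.1. A strong signal

The first simulation of [7] has $\alpha=0$, $b=3.5$, $\tau>0$ and error variance below one. Since $\Phi(a)>1/2$, Theorem 3.4(i) gives $k=1$. At these parameter values, $O(s\log p)$ observations suffice for any fixed accuracy in polynomial time, even when $p\gg n$ and the errors depend on the covariates.

### 4.2. A weak signal

Let $\tau=\alpha$. Then $R^2=\sigma^2/(8b^2)$, so $k\sim\sigma^2/(16b^2)$ as $b/\sigma\to0$. Also $k=1$ for $\sigma<\sqrt{2\pi}\,b\approx2.5b$.

The following pair shows that $k\ge2$ already at $\sigma=4b$. Take $\alpha=\tau=0$ and $b=1$, and specify $T$ given $Z=z$.

For $z\le-3$, put $T=z$. For $-3<z\le0$, put $T=-3$ with probability $|z|/3$ and $T=0$ otherwise. The measure $B\mapsto E[|Z|I\{Z<0,\,T\in B\}]$ on $(-\infty,0)$ has mass $m_0=\{\Phi(3)-1/2\}/3<1/6$. Its normalization $\nu$ has variance below one and mean $-d$, where $3<d<3.01$.

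For $z>0$, draw $T$ from $\nu$ with probability $g(z)=15\lambda/\{15+(z+d)^2\}$, where $0<\lambda\le1$. Otherwise put $T=\{z+dg(z)\}/\{1-g(z)\}$. In all cases the conditional mean is $z$ and the conditional variance is at most 16.

At $\lambda=1$, Jensen's inequality under the density $ze^{-z^2/2}$ on $(0,\infty)$ gives

$$E\{Z_+g(Z)\}\ge(2\pi)^{-1/2}\cdot15/33.7>1/6 .$$

Choose $\lambda$ so that $E\{Z_+g(Z)\}=m_0$. The contributions of positive and negative $Z$ then cancel, and the pair is masked to order one. In the corresponding model $E(X\mid Y,\delta)=0$. The population Kaplan–Meier weighted loss is therefore minimized at zero slope.

### 4.3. Rare failures and light censoring

Fix $\sigma/b$ and let $a\to-\infty$. Then $R\sim|a|$ and $k\sim\log\{1/\Phi(a)\}$, where $\Phi(a)$ is the fraction of subjects whose mean log failure time lies within follow-up. Large exponents therefore occur at every signal to noise ratio.

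Alternatively, let $C=\tau$, fix $\sigma$ and a large value of $\tau-\alpha$, and let $b\to0$. The censoring rate is at most $(\sigma^2+b^2)/(\tau-\alpha)^2$, while $R$ is of order $1/b$. Large exponents therefore also occur with arbitrarily light censoring.

## 5. Conclusions

Under (A1)–(A4), finite follow-up leaves $O(s\log p)$ observations sufficient for estimation to a fixed accuracy. For statistical query algorithms with polynomially many queries and $s\le p^{1/2-\gamma}$, it raises the requirement to the order $s^k$. A polynomial time algorithm attains this exponent, and $k$ is asymptotic to $R^2/2$ under the conditions of Theorem 3.4.

The lower bounds cover statistical queries and low degree tests, not all polynomial time algorithms. They concern the worst error law allowed by (A2), and independent errors cannot be masked. The upper bounds use the Gaussian design, have constants that grow quickly as $\eta\to0$, and give approximate rather than exact support recovery. Unknown covariate distributions remain to be studied.

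## Supplementary

We write $v=\beta/b$. For matrices, $\|\cdot\|$ is the operator norm. The letter $K$ denotes constants that may change from line to line.

We use the following standard facts [20]. The Hermite tensors give a complete orthogonal expansion of $L^2(N(0,I_p))$. For a tensor $G$ of order $j$,

$$E\langle H_j(X),G\rangle^2\le\|G\|_F^2,\qquad E\{H_j(X)\mid v^TX\}=h_j(v^TX)\,v^{\otimes j}, \tag{A.1}$$

with equality in the first relation when $G$ is symmetric. In particular, $\|A_{j,y}\|_F\le1$. A Gaussian polynomial $P$ of degree $j$ satisfies $\|P\|_{L^q}\le(q-1)^{j/2}\|P\|_{L^2}$ for $q\ge2$.

We also use the median of means bound [21]. Given $J$ functions with variances at most $V$ and $m\ge K\log(3J/\eta)$ observations, with probability at least $1-\eta/3$ all $J$ estimation errors are at most

$$K\sqrt{V\log(3J/\eta)/m}. \tag{A.2}$$

Two lemmas prepare the proofs of Theorems 3.1 and 3.2.

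**Lemma 1.** *Fix $c_1>0$, and suppose that $\mathcal W$ contains a vector $w_0$ with $w_0^Tv\ge c_1$. There are constants $q_0,L,M$, independent of $p$ and $s$, with the following property. If the errors in Step 2 are at most $q_0$ and the coordinate errors in Step 3 are at most $\eta/(6\sqrt{2s})$, then $\|\hat\beta-\beta\|\le\eta$.*

*Proof.* Let $P^w$ have density $f_w(X)$ with respect to the true law, and put $\tilde X=X+Lw$. Under $P^w$, the component of $\tilde X$ along $w$ is uniform on $[-\sqrt3,\sqrt3]$, and the orthogonal component is independent standard Gaussian. So $\tilde X$ is centered and isotropic, and $E^w(u^T\tilde X)^4\le3$ for unit $u$.

The law of $(\varepsilon,C)$ given $X$ is unchanged, so $E^w(\tilde XT)=\beta$. For any random variable $W$, Hölder's inequality gives

$$\|E^w(\tilde XW)\|\le\{3P^w(W\ne0)\}^{1/4}(E^wW^2)^{1/2}. \tag{A.3}$$

Put $U=T-C$, so that $Y=T-U_+$ and $q(w)=P^w(U\ge0)$. Under $P^w$, the variable $U$ has mean $\alpha-Lb\,w^Tv-EC$ and variance at most $V=\max_\Theta b^2+\sigma^2+\operatorname{Var}C$.

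Choose $q_0<1/6$ with $2\sqrt V(9q_0)^{1/4}\le\eta/6$. By Chebyshev's inequality, we can choose $L$ so that $q(w_0)\le q_0$ throughout $\Theta$. Step 2 then gives $q(\hat w)\le3q_0<1/2$.

Take $w=\hat w$. Cantelli's inequality forces $E^wU\le\sqrt V$, so $(E^wU_+^2)^{1/2}\le2\sqrt V$. By (A.3),

$$\|E^w(\tilde XY)-\beta\|\le\eta/6 .$$

For the chosen $L$, the moment $E^wY^2$ is bounded uniformly in $w$. Applying (A.3) to $Y-Y_M$ shows that clipping adds at most $\eta/6$ when $M$ is large.

Finally, let $S$ be the union of the supports of $\hat\beta$ and $\beta$. Step 4 gives $\|\hat\beta-\tilde\beta_S\|\le\|\beta-\tilde\beta_S\|$. Since $|S|\le2s$,

$$\|\hat\beta-\beta\|\le2\|(\tilde\beta-\beta)_S\|\le2(\eta/6+\eta/6+\eta/6)=\eta. \qquad\square$$

**Lemma 2.** *Suppose that $k(\alpha,b)\le k$ on $\Theta$. There are a finite set $\mathcal Y$ and $c\in(0,1]$, independent of $p$ and $s$, such that every model with $(\alpha,b)\in\Theta$ satisfies*

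$$\max_{1\le j\le k,\ y\in\mathcal Y}|\langle A_{j,y},v^{\otimes j}\rangle|\ge c .$$

*Proof.* Consider all triples consisting of $(\alpha,b)\in\Theta$ and an admissible law of $(Z,T)$, with the weak topology on laws. This set is tight, because second moments are bounded.

It is also closed. Given the normal marginal, admissibility says that

$$E\{g(Z)(T-\alpha-bZ)\}=0,\qquad E\{g(Z)(T-\alpha-bZ)^2\}\le\sigma^2Eg(Z)$$

for all bounded continuous $g\ge0$. The first relation passes to limits by uniform integrability, and the second by lower semicontinuity. Hence the set is compact.

No member is masked to order $k$. So for each member there are $j\le k$ and a continuous function $\psi$, with compact support in $(-\infty,\tau)$, such that $E\{\psi(T)h_j(Z)\}\ne0$. This expectation is continuous in the law, since the marginal of $Z$ is fixed. By compactness, there are $c'>0$ and a finite family of such $\psi$ with

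$$\max_{j,\psi}|E\{\psi(T)h_j(Z)\}|\ge c'$$

for every member.

The function $\bar G(x)=P(C>x)$ is bounded away from zero on the support of each $\psi$. Thus $\psi/\bar G$, extended by zero, has compact support and is right continuous with left limits. It lies within $c'/2$, in the uniform norm, of a finite linear combination $g$ of indicators $I\{x<y\}$.

By (A3), $E\{\delta g(Y)h_j(Z)\}=E\{\bar G(T)g(T)h_j(Z)\}$, which is within $c'/2$ of $E\{\psi(T)h_j(Z)\}$. Let $\mathcal Y$ collect the finitely many points $y$ used. Since $\langle A_{j,y},v^{\otimes j}\rangle=E[\delta I\{Y<y\}h_j(Z)]$ for $Z=v^TX$, the claim follows. □

**Proof of Theorem 3.1.** The net contains $w_0$ with $w_0^Tv\ge7/8$. The functions in Steps 2 and 3 have bounded variances. Step 2 requires constant accuracy for at most $(5p)^s$ functions. Step 3 requires accuracy of order $s^{-1/2}$ for $p$ functions. By (A.2), both requirements are met when $n\ge Ks\log p$, and Lemma 1 applies. □

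**Proof of Theorem 3.2.** Let $A=A_{j,y}$ be a matrix that attains the bound of Lemma 2. The set $\mathcal W$ has $O(p)$ elements. By Lemma 1 and (A.2), applied conditionally on the earlier steps, it suffices to show that one of these elements has inner product with $v$ at least a positive constant, with probability at least $1-\eta/3$.

(i) Put $\theta=c/4$. By (A.1) and (A.2), with the required probability all entries of $A$ are estimated within $\theta s^{-k/2}$. After soft thresholding, each entry of $\tilde A$ is no larger in absolute value than the corresponding entry of $A$, and differs from it by at most $2\theta s^{-k/2}$. Since $\|v\|_1\le\sqrt s$,

$$\|\tilde A\|_F\le1,\qquad\|\tilde A^Tv\|\ge|\langle\tilde A,v^{\otimes j}\rangle|\ge c-2\theta=c/2 .$$

The eigenvalues of $\tilde A\tilde A^T$ are nonnegative and sum to at most one. Hence some vector $w$ in its eigenbasis has $|w^Tv|\ge c/2$.

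For the query version, note that every function whose mean is needed has a bounded fourth moment. Treat its positive and negative parts separately, and use a dyadic decomposition as in [22]. For $g\ge0$, put $g_0=gI\{g\le1\}$ and $g_l=gI\{2^{l-1}<g\le2^l\}$. Submit $2^{-l}g_l$ to $\mathrm{VSTAT}(m)$ for all $l$ with $2^l\le2\sqrt m$.

The mean of this query is at most $K16^{-l}$, so the resulting error in $Eg_l$ is at most $2^l/m+K2^{-l}/\sqrt m$. The omitted part of $Eg$ is at most $Km^{-3/2}$. The total error is $O(m^{-1/2})$, so $m=Ks^k$ gives the accuracy required in all three steps.

(ii) We use the following inequality of Tropp [23]. If $S=\sum_iS_i$ is a sum of independent centered $d_1\times d_2$ matrices and $\ell=4\{1+2\lceil\log(d_1+d_2)\rceil\}$, then

$$(E\|S\|^2)^{1/2}\le\sqrt{\ell\max(\|ESS^T\|,\|ES^TS\|)}+\ell\,\big(E\max_i\|S_i\|^2\big)^{1/2}.$$

Let $\hat A$ be the sample mean estimate of $A$ from $m\ge\max(p,3)$ observations. Let $G$ be a fixed matrix with $p^{j-1}$ columns and at most $p^k$ rows. For unit vectors $u,u'$, (A.1) gives

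$$E\|GH_j(X)^Tu\|^2\le\|G\|_F^2,\qquad E\|H_j(X)G^Tu'\|^2\le p\|G\|^2 .$$

Also $E\|H_j(X)G^T\|_F^2\le p\|G\|_F^2$. The moment inequality for Gaussian polynomials, with $q=2\log m$, therefore gives

$$E\max_{i\le m}\|H_j(X_i)G^T\|_F^2\le K(\log m)^kp\|G\|_F^2 .$$

Consequently, with $\Lambda=K(\log m)^{1+k/2}$,

$$\{E\|(\hat A-A)G^T\|^2\}^{1/2}\le\Lambda\,(\|G\|_F+\sqrt p\,\|G\|)/\sqrt m. \tag{A.4}$$

Taking $G$ to be the identity, and using $k\ge2$, gives $(E\|\hat A_2\|^2)^{1/2}\le1+2\Lambda\sqrt{p^{k-1}/m}$. Now write

$$\hat A_1\hat A_2^T-AA^T=(\hat A_1-A)\hat A_2^T+A(\hat A_2-A)^T .$$

Apply (A.4) with $G=A$, and conditionally with $G=\hat A_2$. Both matrices satisfy $\|G\|_F\le\sqrt p\,\|G\|$, so

$$E\|\hat A_1\hat A_2^T-AA^T\|\le4\Lambda\sqrt{p/m}+4\Lambda^2p^{k/2}/m .$$

This is below any prescribed constant when $m\ge Kp^{k/2}(\log p)^{k+2}$ and $K$ is large.

By Markov's inequality, with the required probability the symmetric part $\hat S$ of $\hat A_1\hat A_2^T$ is within $\vartheta=c^2/4$ of $AA^T$. Then $v^T\hat Sv\ge3\vartheta$. By Weyl's inequality, at most $1/\vartheta$ eigenvalues of $\hat S$ exceed $2\vartheta$, and none exceeds 2. Hence

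$$3\vartheta\le2\vartheta+(2/\vartheta)\max_w(w^Tv)^2,$$

where $w$ runs over the eigenbasis. Some $w$ therefore has $|w^Tv|\ge\vartheta/\sqrt2$. □

We turn to the lower bound. Write $O=(Y,\delta)$ and $\zeta_j(O)=E\{h_j(Z)\mid O\}$. Then $E\zeta_j^2\le1$. Since $O$ is a function of $\min(T,\tau)$ and the independent variable $C$, masking gives $\zeta_j=0$ for $1\le j<k$. An individual law $P_v$ need not have a density with respect to $P_0$, so we work with mixtures.

**Lemma 3.** *Under the assumptions of Theorem 3.3, let $\mathcal V$ be a set of prior probability $\pi_{\mathcal V}>0$. The average of $P_v$ over the prior conditioned on $\mathcal V$ has a density $\mathcal L$ with respect to $P_0$, and*

$$E_0(\mathcal L-1)^2\le\frac1{7n}+\frac{Ks\,(s^2/p)^t}{\pi_{\mathcal V}^2},$$

*where $K$ is an absolute constant.*

*Proof.* Let $v,v'$ be independent draws from the prior, let $J$ be the size of the intersection of their supports, and put $\rho=v^Tv'$. Then

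$$0\le\rho\le4J/s,\qquad E\{J(J-1)\cdots(J-l+1)\}\le(s^2/p)^l. \tag{A.5}$$

In particular, $P(J\ge t)\le(s^2/p)^t$. On $\{J<t\}$ we have $\rho\le n^{-1/k}/8$, and so $\rho^k/(1-\rho)\le1/(7n)$.

Write $v=\xi/\|\xi\|$, where $\xi$ contains the uniform entries. Then

$$2(1-\rho)\ge1-\rho^2\ge\operatorname{dist}(\xi,\mathbb Rv')^2/(4s).$$

Since $s\ge32$, we can project onto four coordinates in the support of $v$. A uniform point of $[1,2]^4$ is within distance $u$ of a given line or point with probability at most $Ku^3$. It follows that $E\{(1-\rho)^{-1}\mid\text{both supports}\}\le Ks$. Therefore

$$E\Big\{\frac{\rho^k}{1-\rho}\ \Big|\ v,v'\in\mathcal V\Big\}\le\frac1{7n}+\frac{Ks\,(s^2/p)^t}{\pi_{\mathcal V}^2}. \tag{A.6}$$

Define

$$\mathcal L=1+\sum_{j\ge k}\zeta_j(O)\,\big\langle H_j(X),E(v^{\otimes j}\mid v\in\mathcal V)\big\rangle .$$

By orthogonality, the series converges in $L^2(P_0)$, and $E_0(\mathcal L-1)^2$ is at most the left side of (A.6).

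To identify $\mathcal L$ as the density, fix a measurable set $B$ of outcomes. Under the mixture, the measure $P(X\in\cdot\,,O\in B)$ has a density bounded by one with respect to $N(0,I_p)$. By (A.1), that density has the same Hermite coefficients as $E_0[\mathcal L\,I\{O\in B\}\mid X]$. Completeness makes the two equal. □

**Proof of Theorem 3.3.** (i) Let the oracle answer $\mu_0=E_0f$ whenever this is permitted, and $\mu_v=E_vf$ otherwise. Put $\Delta_v=\mu_v-\mu_0$. If the answer $\mu_0$ is not permitted, then $|\Delta_v|>1/n$ and $\mu_v(1-\mu_v)<n\Delta_v^2$. Hence

$$\mu_0(1-\mu_0)\le\mu_v(1-\mu_v)+|\Delta_v|<2n\Delta_v^2. \tag{A.7}$$

Let $\mathcal V$ be the set of such $v$ with $\Delta_v>0$, and suppose that $\pi_{\mathcal V}>0$. The average of $\Delta_v$ over $\mathcal V$ equals

$$E_0\{(\mathcal L-1)(f-\mu_0)\}\le\{\mu_0(1-\mu_0)\,E_0(\mathcal L-1)^2\}^{1/2}.$$

Comparing with (A.7) gives $E_0(\mathcal L-1)^2\ge1/(2n)$. Lemma 3 then yields $\pi_{\mathcal V}\le K\sqrt{ns}\,(s^2/p)^{t/2}$. The same argument applies when $\Delta_v<0$.

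Fix the internal randomness of the algorithm and run it with the answers $E_0f$. This produces at most $Q$ fixed queries and a fixed output. Outside a set of prior probability at most $K_0Q\sqrt{ns}\,(s^2/p)^{t/2}$, the actual run is identical.

A fixed unit vector $u$ satisfies $E(u^Tv)^2\le E\|u_{\operatorname{supp}v}\|^2=s/p$. A fixed set of at most $s$ variables meets the support with probability at most $s^2/p$. Both claims follow.

(ii) Expand $F$ in the products $H_{j_1}(X_1)\otimes\cdots\otimes H_{j_n}(X_n)$. Given $v$ and the outcomes, such a product has mean $\prod_i\zeta_{j_i}(O_i)\,v^{\otimes d}$, where $d=\sum_ij_i$. By the Cauchy–Schwarz inequality,

$$(E_1F-E_0F)^2\le\operatorname{Var}_0(F)\sum_{d=1}^t\ \sum_{j_1+\dots+j_n=d}E\rho^d\prod_iE\zeta_{j_i}^2 .$$

A nonzero term has at most $d/k$ nonzero indices, so there are at most $2^dn^{d/k}$ such terms of degree $d$. Expanding $J^d$ in falling factorials and using (A.5) gives $EJ^d\le d^ds^2/p$. The double sum is therefore at most

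$$\frac{s^2}p\sum_{d\ge1}\Big(\frac{8t\,n^{1/k}}{s}\Big)^d\le\frac{s^2}p\sum_{d\ge1}4^{-d}\le\frac{s^2}p. \qquad\square$$

The last lemma reproduces the moments of a Gaussian tail by a small correction inside a bounded interval.

**Lemma 4.** *For each $\kappa\in(0,1)$ there is $c>0$ with the following property. For all large $r$ and all integers $0\le m\le(1-\kappa)r^2/2$, there is a continuous kernel $\Gamma$ such that*

$$P(y)\phi(y)=\int_{-r}^rP(z)\Gamma(z,y)\phi(z)\,dz \tag{A.8}$$

*for every polynomial $P$ of degree at most $m$, and $|\Gamma(z,y)|\le e^{-cy^2}$ for $|z|\le r<|y|$.*

*Proof.* The space $\mathcal H=\{P\phi:\deg P\le m\}$ is spanned by the Hermite functions $e_0,\dots,e_m$, which are orthonormal in $L^2(\mathbb R)$. Put $S(z)=\sum_{j\le m}e_j(z)^2$. For $u>0$, Mehler's formula [24] gives

$$S(z)\le e^{2mu}\sum_{j\ge0}e^{-2ju}e_j(z)^2=\frac{\exp(2mu-z^2\tanh u)}{\sqrt{\pi(1-e^{-4u})}} .$$

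Choose $u$ so small that $4c:=\tanh u-(1-\kappa)u>0$. Then $S(y)\le Ke^{-4cy^2}$ for $|y|>r$. Choosing instead $u=r^{-2}$ gives $S(z)\le Kr$ for all $z$.

Every $g\in\mathcal H$ satisfies $g(y)^2\le S(y)\int_{\mathbb R}g^2$. For large $r$ we have $\int_{|y|>r}S\le1/2$, and so $\int_{\mathbb R}g^2\le2\int_{-r}^rg^2$.

Let $\Gamma$ be the reproducing kernel of $\mathcal H$ for the inner product of $L^2[-r,r]$. It satisfies (A.8), and the last inequality gives $\Gamma(y,y)\le2S(y)$ for all $y$. Hence, for $|z|\le r<|y|$ and large $r$,

$$|\Gamma(z,y)|\le2\sqrt{S(z)S(y)}\le K\sqrt r\,e^{-2cy^2}\le e^{-cy^2}. \qquad\square$$

**Proof of Theorem 3.4.** After a shift and a rescaling, we may take $\alpha=0$, $b=1$ and $\tau=a$. Put $D=R+a>0$, so that $\sigma^2=8RD$, and let $T'=\min(T,a)$.

*The criterion for $k=1$.* We have $T'=(T+a-|T-a|)/2$ and $|Z-a|\le E(|T-a|\mid Z)\le|Z-a|+\sigma$. Hence

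$$\min(Z,a)-\sigma/2\le E(T'\mid Z)\le\min(Z,a).$$

It follows that

$$E(ZT')\ge E\{Z\min(Z,a)\}-\frac\sigma2EZ_+=\Phi(a)-\frac{\sigma}{\sqrt{8\pi}} .$$

If the right side is positive, no admissible pair is masked to order one.

*The upper bound.* Suppose that an admissible pair is masked to order $2N-2$. Let $x$ be the largest zero of $h_N$, and put

$$P_\pm(z)=h_N(z)^2/(z\mp x)^2 .$$

These are nonnegative polynomials of degree $2N-2$. The Christoffel–Darboux formula and the identity $h_N'=\sqrt N\,h_{N-1}$ give $EP_\pm(Z)=1$. Orthonormality gives

$$E\{(Z\mp x)P_\pm(Z)\}=0,\qquad E\{(Z\mp x)^2P_\pm(Z)\}=1 .$$

Let $E_\pm$ denote expectation after reweighting by $P_\pm(Z)$. Under these two laws $T$ has mean $\pm x$ and variance at most $\sigma^2+1$. Masking gives $E_+T'=E_-T'$, and $E_-T'\le E_-T=-x$. Therefore

$$E_+(a-T)_+=a-E_+T'\ge x+a,\qquad E_+(T-a)_+=x-E_+T'\ge2x .$$

Every square integrable variable satisfies Scarf's inequality [25], in the form

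$$\operatorname{Var}T\ge(E|T-a|)^2-\{E(T-a)\}^2=4\,E(a-T)_+\,E(T-a)_+ .$$

If $x>R$, these relations give $8x(x+a)\le\sigma^2+1$, that is, $8(x-R)(x+D)\le1$. In every case, therefore, $x\le R+1/2$.

The squares of the zeros of $h_N$ sum to $N(N-1)$, so $x^2\ge N-1$. Thus $k$ is finite. Taking $N=\lfloor(k+1)/2\rfloor$ gives

$$k\le2N\le2(R+1/2)^2+2,$$

which completes (i). Since $x\sim2\sqrt N$ as $N\to\infty$ [24], we also obtain $k\le\{1+o(1)\}R^2/2$ as $R\to\infty$.

*The lower bound.* Fix $\kappa\in(0,1)$. Put $r=(1-\kappa)R$ and $m=\lfloor(1-\kappa)r^2/2\rfloor$, and take $\Gamma$ from Lemma 4. For $|z|\le r$, define

$$\omega(z)=1+\int_{|y|>r}\Gamma(z,y)\,dy .$$

For large $R$ we have $1/2\le\omega\le3/2$. By (A.8),

$$\int_{-r}^rP(z)\omega(z)\phi(z)\,dz=EP(Z)\qquad\text{whenever }\deg P\le m. \tag{A.9}$$

We now specify the law of $T$ given $Z$. For $Z=y$ with $|y|>r$, take $N(y,\sigma^2)$, and let $Q_y$ be its restriction to $(-\infty,a)$. For $Z=z$ with $|z|\le r$, let the restriction of the law to $(-\infty,a)$ be

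$$Q_z=\omega(z)\,\pi_0\,\boldsymbol\delta_{-3R}+\int_{|y|>r}\{2\omega(z)e^{-cy^2}-\Gamma(z,y)\}\,Q_y\,dy,\qquad\pi_0=\frac D{2R+D},$$

where $\boldsymbol\delta_{-3R}$ is the unit mass at $-3R<a$. This measure is nonnegative by Lemma 4. Place the remaining mass $q_z=1-Q_z(\mathbb R)$ at the point $x_z$ that makes the conditional mean equal to $z$.

We must check that $q_z>0$, that $x_z>a$, and that the variance is at most $\sigma^2$. By assumption, $R$, $\sigma^{\pm1}$, $D^{\pm1}$ and $|a|$ are all at most $e^{o(R^2)}$. Write $\epsilon_R$ for any quantity bounded in absolute value by $e^{-c'R^2}$, for some $c'>0$, uniformly in $|z|\le r$. Lemma 4 gives

$$\int(1+x^2)\,d\big|Q_z-\pi_0\boldsymbol\delta_{-3R}\big|(x)=\epsilon_R .$$

Since $a+3R=2R+D$, for large $R$ we obtain

$$q_z=\frac{2R}{2R+D}+\epsilon_R>0,$$

$$q_z(x_z-a)=z-a+\int(a-x)\,dQ_z(x)=z+R+\epsilon_R\ge\kappa R/2 .$$

The conditional variance equals

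$$\int(x-z)^2dQ_z+\frac{\{\int(x-z)\,dQ_z\}^2}{q_z}=\frac{D}{2R}(z+3R)^2+\epsilon_R\le\Big(1-\frac\kappa4\Big)^2\sigma^2+\epsilon_R<\sigma^2 .$$

Thus the pair is admissible.

To make the variance exactly $\sigma^2$, split the atom at $x_z$ between $a$ and a point $x_z'>x_z$, preserving its mean. This adds $q_z(x_z-a)(x_z'-x_z)$ to the variance and leaves $Q_z$ unchanged. The required point $x_z'$ is bounded in $z$. Each conditional error law then consists of bounded atoms and a part with Gaussian tails, uniformly in $z$.

Finally, let $B\subset(-\infty,a)$ be a Borel set and let $\deg P\le m$. By (A.8), the contribution of $-\Gamma$ to $E[P(Z)I\{T\in B\}]$ cancels the contribution of $\{|Z|>r\}$. By (A.9), what remains is

$$E[P(Z)I\{T\in B\}]=EP(Z)\Big[\pi_0I\{-3R\in B\}+2\int_{|y|>r}e^{-cy^2}Q_y(B)\,dy\Big].$$

This vanishes for $P=h_1,\dots,h_m$, so the pair is masked to order $m$. Hence $k\ge m+1\ge(1-\kappa)^3R^2/2$ for all large $R$. Letting $\kappa\to0$ completes the proof. □
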